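# Nonsmooth analysis of singular values: a direct proof of the subdifferential formula

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lewis and Sendov computed the regular, limiting, and horizon subdifferentials of an absolutely symmetric function of the singular values of a rectangular matrix. We give a short proof of their theorem in its full generality: the function may take both infinite values and need not be lower semicontinuous. The only matrix theorem we assume is the singular value decomposition. From it we derive the nonexpansiveness of the singular value map. Each inclusion for regular subgradients then follows by evaluating the subgradient inequality at explicit test points.

**Key words and phrases:** singular values, regular subdifferential, limiting subdifferential, horizon subdifferential, nonexpansive map, simultaneous diagonalization.

**AMS Subject Classification.** Primary 49J52, 15A18; Secondary 90C31.

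## 1 Introduction

Many functions of a matrix, among them the rank and the Schatten quasinorms, have the form $f\circ\sigma$. Here $\sigma$ lists the singular values, and $f$ ignores the order and signs of its arguments. Such functions are often neither smooth nor convex. Even so, Lewis and Sendov [9, Theorem 7.1] showed that the subgradients of $f\circ\sigma$ at $X$ are exactly the matrices

$$U^T(\operatorname{Diag}y)V,\quad\text{where } y\in\partial f(\sigma(X))\text{ and } X=U^T(\operatorname{Diag}\sigma(X))V,$$

with $U$ and $V$ orthogonal. Their proof is modelled on Lewis's treatment of eigenvalues [8]. It computes the normal space to a group orbit, proves an algebraic criterion for simultaneous diagonalization, and studies the directional derivatives of $\sigma$ through convex analysis.

The shortest proof known to us is that of Drusvyatskiy and Paquette [3]. It is written for eigenvalues, carries over to singular values, and assumes that $f$ is lower semicontinuous. For one inclusion they reduce to functions bounded below, characterize regular subgradients by a derivative of the Moreau envelope, and compute the envelope of the composite function. For the other they describe its proximal map using the equality case of the trace inequality, approximate regular subgradients by proximal ones, and diagonalize commuting matrices. More recently Bùi, Bùi, and Clason [2] obtained the regular and limiting formulae in an abstract setting, without semicontinuity. They build on the projection formulae of [1], compute normal cones to invariant sets, and reach functions through epigraphs in a product space.

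The proof below needs none of these intermediate results. It consists of the inequality $\|\sigma(X)-\sigma(Y)\|\le\|X-Y\|$, which we prove, two short propositions on regular subgradients, and a passage to the limit. The equality case of the inequality is never used. We also solve no auxiliary minimization problem, which is why semicontinuity plays no role.

Several ideas are borrowed. The view that nonexpansiveness drives the formula, and the use of the points $X+tY$ to examine a subgradient $Y$, come from [3]. We treat singular value decompositions as a compact family of isometries, and take limits in that family, following [2], whose normal cone argument, as we recall it, also uses the points $X+tY$. Decomposing a sum in order to diagonalize both summands is a device we recall from [7]. What we add is the pair of direct arguments in Sections 4 and 5, in which explicit test points replace the theory of envelopes and projections.

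## 2 The three subdifferentials

We use the definitions of [9], which follow [12]. Let $E$ be a Euclidean space, and let $g:E\to[-\infty,+\infty]$ be finite at $x$.

**Definition 2.1 (Regular Subgradient)** We write $y\in\hat\partial g(x)$ when

$$g(x+z)\ge g(x)+\langle y,z\rangle+o(\|z\|)\quad\text{as } z\to0.$$

**Definition 2.2 (Limiting and Horizon Subgradients)** Consider sequences with

$$x^r\to x,\qquad g(x^r)\to g(x),\qquad y^r\in\hat\partial g(x^r),\qquad t_ry^r\to y. \tag{1}$$

We write $y\in\partial g(x)$ when such sequences exist with every $t_r=1$, and $y\in\partial^\infty g(x)$ when they exist with $t_r\downarrow0$.

At a point where $g$ is infinite, the convention is $\hat\partial g(x)=\partial g(x)=\emptyset$ and $\partial^\infty g(x)=\{0\}$.

## 3 Singular values

Fix $n\le m$. The space $M_{n,m}$ of real $n\times m$ matrices carries the inner product $\langle X,Y\rangle=\operatorname{tr}X^TY$ and the associated norm. The vector $\sigma(X)\in\mathbb R^n$ lists the nonnegative square roots of the eigenvalues of $XX^T$ in nonincreasing order. We write $O(n,m)$ for the product $O(n)\times O(m)$ of orthogonal groups, and $\operatorname{Diag}x$ for the $n\times m$ diagonal matrix with diagonal $x$.

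**Definition 3.1 (Frame)** A *frame* is a linear map $A:\mathbb R^n\to M_{n,m}$ of the form

$$Ax=U^T(\operatorname{Diag}x)V=\sum_{i=1}^n x_iu_iv_i^T,\qquad (U,V)\in O(n,m),$$

where $u_i^T$ and $v_i^T$ are the rows of $U$ and $V$. It is a *frame of $X$* if $X=A\sigma(X)$.

Frames preserve inner products, and they form a compact set because $O(n,m)$ is compact. The singular value decomposition [6, Theorem 7.3.5] is the statement that every matrix in $M_{n,m}$ has a frame.

From now on $f:\mathbb R^n\to[-\infty,+\infty]$ is *absolutely symmetric*, meaning that $f(Px)=f(x)$ for every vector $x$ and signed permutation matrix $P$. We put $F=f\circ\sigma$. For any frame $A$ and vector $x$, the matrix $(Ax)(Ax)^T$ has eigenvalues $x_1^2,\dots,x_n^2$. Hence

$$x=P\sigma(Ax)\quad\text{for some signed permutation matrix }P, \tag{2}$$

and therefore

$$F(Ax)=f(x). \tag{3}$$

The next lemma is classical (von Neumann [13], Mirsky [11]). So is its proof by summation by parts, which we recall from [5].

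**Lemma 3.2 (Nonexpansiveness)** *For all $X,Y\in M_{n,m}$,*

$$\|\sigma(X)-\sigma(Y)\|\le\|X-Y\|.$$

**Proof.** Let $A$ and $B$ be frames of $X$ and $Y$. Since frames preserve norms, squaring reduces the claim to

$$\langle A\sigma(X),B\sigma(Y)\rangle\le\langle\sigma(X),\sigma(Y)\rangle.$$

Let $c^k\in\mathbb R^n$ consist of $k$ ones followed by zeros. Both $\sigma(X)$ and $\sigma(Y)$ are nonnegative combinations of $c^1,\dots,c^n$. By bilinearity it suffices to show that $\langle Ac^k,Bc^l\rangle\le\langle c^k,c^l\rangle$, and by symmetry we may take $k\le l$. Write $A$ as in Definition 3.1. The matrix $Bc^l$ has operator norm one, so

$$\langle Ac^k,Bc^l\rangle=\sum_{i=1}^k u_i^T(Bc^l)v_i\le k=\langle c^k,c^l\rangle.\qquad\blacksquare$$

## 4 Simultaneous diagonalization

To diagonalize $X$ together with a regular subgradient $Y$, we put the singular values of $X$ into a frame of $X+tY$. This gives a test point near $X$ at which $F$ has the same value as at $X$.

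**Proposition 4.1 (Common Frame)** *If $Y\in\hat\partial F(X)$, then $Y=Ay$ for some frame $A$ of $X$ and some $y\in\mathbb R^n$.*

**Proof.** For $t>0$ choose a frame $A_t$ of $X+tY$, and set

$$y_t=\frac{\sigma(X+tY)-\sigma(X)}{t}.$$

Then $\|y_t\|\le\|Y\|$ by Lemma 3.2, and the linearity of $A_t$ gives

$$A_t\sigma(X)=X+t(Y-A_ty_t). \tag{4}$$

By compactness, along some sequence $t\downarrow0$ the frames $A_t$ converge to a frame $A$, and the vectors $y_t$ converge to a vector $y$ with $\|y\|\le\|Y\|$. In the limit (4) reads $A\sigma(X)=X$, so $A$ is a frame of $X$.

By (3), the value of $F$ at the matrix (4) is $f(\sigma(X))=F(X)$. Since $Y-A_ty_t$ is bounded, the subgradient inequality at that matrix gives

$$0\ge t\langle Y,Y-A_ty_t\rangle+o(t).$$

Dividing by $t$ and passing to the limit yields $\langle Y,Ay\rangle\ge\|Y\|^2$. Consequently

$$\|Y-Ay\|^2=\|Y\|^2-2\langle Y,Ay\rangle+\|y\|^2\le\|y\|^2-\|Y\|^2\le0.\qquad\blacksquare$$

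## 5 Diagonal subgradients

The forward implication below is the step for which [9] develops directional derivatives of singular values. We obtain it by applying Lemma 3.2 twice. The test point is a signed rearrangement of the singular values of the perturbed matrix.

**Proposition 5.1 (Transfer)** *For every frame $A$ and all $x,y\in\mathbb R^n$,*

$$y\in\hat\partial f(x)\iff Ay\in\hat\partial F(Ax).$$

**Proof.** Put $X=Ax$ and $Y=Ay$. By (3) we have $F(X)=f(x)$. We may assume this value is finite, since otherwise both subdifferentials are empty.

If $Y\in\hat\partial F(X)$, then (3) gives

$$f(x+z)=F(X+Az)\ge F(X)+\langle Y,Az\rangle+o(\|Az\|)=f(x)+\langle y,z\rangle+o(\|z\|),$$

so $y\in\hat\partial f(x)$.

Conversely, let $y\in\hat\partial f(x)$. By (2), for each $t>0$ some signed permutation matrix $P$ satisfies

$$P\sigma(X+tY)=x+ty. \tag{5}$$

There are finitely many such matrices, so a single $P$ satisfies (5) along a sequence $t\downarrow0$. As $\sigma$ is continuous, this $P$ also satisfies $P\sigma(X)=x$. Fix this $P$, and fix one $t>0$ for which (5) holds.

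Given $Z\in M_{n,m}$, set $z=P\sigma(X+Z)-x$. Then

$$z=P\big(\sigma(X+Z)-\sigma(X)\big),\qquad z-ty=P\big(\sigma(X+Z)-\sigma(X+tY)\big),$$

so Lemma 3.2 gives

$$\|z\|\le\|Z\|,\qquad\|z-ty\|\le\|Z-tY\|.$$

Square the second inequality, cancel $t^2\|y\|^2=t^2\|Y\|^2$, and discard $\|z\|^2$. The result is

$$\langle y,z\rangle\ge\langle Y,Z\rangle-\frac{\|Z\|^2}{2t}. \tag{6}$$

Because $t$ is fixed and $\|z\|\le\|Z\|$, it follows that as $Z\to0$,

$$F(X+Z)=f(x+z)\ge f(x)+\langle y,z\rangle+o(\|z\|)\ge F(X)+\langle Y,Z\rangle+o(\|Z\|).$$

Thus $Y\in\hat\partial F(X)$. ■

**Note 5.2** The function $\langle y,P\sigma(\cdot)\rangle$ is $\|y\|$-Lipschitz and grows at exactly that rate from $X$ to $X+tY$. Inequality (6) is a one-sided instance of the principle, familiar from Fitzpatrick's work [4], that a direction of maximal growth determines the derivative of a Lipschitz function.

## 6 The main result

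We can now prove Theorem 7.1 of [9].

**Theorem 6.1 (Lewis–Sendov Formula)** *Let $f:\mathbb R^n\to[-\infty,+\infty]$ be absolutely symmetric, let $X\in M_{n,m}$, and put*

$$O(n,m)^X=\{(U,V)\in O(n,m): U^T(\operatorname{Diag}\sigma(X))V=X\}.$$

*Then*

$$\partial(f\circ\sigma)(X)=\{U^T(\operatorname{Diag}y)V:\ (U,V)\in O(n,m)^X,\ y\in\partial f(\sigma(X))\}. \tag{7}$$

*The same equality holds with $\hat\partial$, or with $\partial^\infty$, in place of $\partial$ on both sides.*

**Proof.** The right side consists of the matrices $Ay$, where $A$ is a frame of $X$ and $y$ is a subgradient of $f$ at $\sigma(X)$ of the relevant kind. If $F(X)$ is infinite, both sides are empty, or both are $\{0\}$ in the horizon case. So assume that $F(X)$ is finite.

The regular case is immediate from Propositions 4.1 and 5.1, with $x=\sigma(X)$. We treat the other two cases together, taking $t_r=1$ for limiting subgradients and $t_r\downarrow0$ for horizon subgradients.

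Let $A$ be a frame of $X$, and let $y$ be a subgradient of $f$ at $\sigma(X)$, with sequences $x^r,y^r,t_r$ as in (1). By (3) and Proposition 5.1,

$$Ax^r\to X,\qquad F(Ax^r)\to F(X),\qquad Ay^r\in\hat\partial F(Ax^r),\qquad t_rAy^r\to Ay.$$

Hence $Ay$ is a subgradient of $F$ at $X$ of the same kind.

Conversely, let $Y$ be a subgradient of $F$ at $X$, with sequences $X_r,Y_r,t_r$ as in (1). By the regular case, $Y_r=A_ry^r$, where $A_r$ is a frame of $X_r$ and $y^r\in\hat\partial f(\sigma(X_r))$. The norms $\|t_ry^r\|=\|t_rY_r\|$ are bounded, so along a subsequence $A_r$ converges to a frame $A$ and $t_ry^r$ converges to a vector $y$. Since $\sigma(X_r)\to\sigma(X)$, we obtain

$$X=\lim A_r\sigma(X_r)=A\sigma(X),\qquad Y=\lim A_r(t_ry^r)=Ay.$$

Finally $f(\sigma(X_r))=F(X_r)\to F(X)=f(\sigma(X))$, so $y$ is a subgradient of $f$ at $\sigma(X)$ of the same kind as $Y$. ■

The error in (6) is quadratic, so the argument also gives the proximal formula of [10]. A regular subgradient is *proximal* if the term $o(\|z\|)$ in Definition 2.1 can be taken to be $-\rho\|z\|^2$ for some $\rho\ge0$.

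**Corollary 6.2 (Proximal Subgradients)** *Under the hypotheses of Theorem 6.1, formula (7) also holds for the sets of proximal subgradients.*

**Proof.** Proximal subgradients are regular, so Proposition 4.1 applies to them. In the proof of Proposition 5.1, a constant $\rho$ for $F$ also serves for $f$. By (6) and $\|z\|\le\|Z\|$, a constant $\rho$ for $f$ gives the constant $\rho+1/(2t)$ for $F$. ■

**Note 6.3** The proof covers complex matrices with the inner product $\operatorname{Re}\operatorname{tr}X^*Y$. One takes $U$ and $V$ unitary, replaces transposes by conjugate transposes, and takes the real part of the sum at the end of the proof of Lemma 3.2.
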